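\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{maintheorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CT}{\widehat{\mathbf{T}}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}

\title[The Clarke tangent cone to decomposable sets]{A short proof of the pointwise formula for the Clarke tangent cone to decomposable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be a measurable multifunction on a complete $\sigma$-finite measure space whose values are nonempty closed subsets of a separable Banach space. Evgeniev proved that, for $1\le p<\infty$, an $L^p$ function is Clarke tangent to the set of $L^p$-selections of $S$ exactly when it is Clarke tangent to $S(t)$ almost everywhere. We give a short elementary proof, which also covers products $L^p\times L^r$. Treiman's lemma, on which the existing proofs rest, is replaced by a telescoping sum along a segment, and the argument by contradiction is replaced by Fatou's lemma. The same method recovers the result in $L^\infty\times L^1$ and turns the formula in $L^p$ into an equality of norms.
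\end{abstract}

\maketitle

\section{Formulation of the problem and earlier work}

Throughout, $(T,\Sigma,\mu)$ is a complete $\sigma$-finite measure space and $Y,Z$ are separable Banach spaces. A measurable multifunction $S:T\rightrightarrows Z$ with nonempty closed values determines the decomposable set
$$
\Sel_p(S):=\{x\in L^p(T,Z): x(t)\in S(t)\ \text{a.e.}\}.
$$
Write $\CT$ for the Clarke tangent cone. The problem is to decide whether, for $x\in\Sel_p(S)$,
\begin{equation}\label{eq:problem}
\CT_{\Sel_p(S)}(x)=\Sel_p\bigl\{t\mapsto\CT_{S(t)}(x(t))\bigr\}.
\end{equation}
As in \cite{E}, we call ``$\subset$'' the global-to-pointwise inclusion and ``$\supset$'' the pointwise-to-global inclusion.

The analogue of \eqref{eq:problem} for Bouligand cones of derivable sets is classical \cite[Section~8.5]{AF}. For $p=\infty$, $Z=\RR^n$ and finite $\mu$, P\'ales and Zeidan \cite{PZ} identified the right-hand side with the relative $L^1$-closure of the left-hand side. For $1<p<\infty$, formula \eqref{eq:problem} was obtained under regularity assumptions on the sets $S(t)$ by Giner and Penot \cite{GP} and, for $Z=\RR^n$ and nonatomic $\mu$, by Mehlitz and Wachsmuth \cite{MW}. For $Z=\RR^n$, Giner proved the pointwise-to-global inclusion \cite{G98}, as well as equality under additional assumptions on the measure space \cite{G08,G17}. We quote these three papers from the account in \cite[Section~1]{EM}.

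The general case $1\le p<\infty$, and its extension to products, is due to Evgeniev \cite{E}. The proof was reorganized in a revised version written with Minkov \cite{EM}, and the result is applied to integral functionals in \cite{E2}. Bivas and Minkov \cite{BM} treat graphs of integrably Lipschitz multifunctions in $L^\infty\times L^1$.

The difficulty lies in the global-to-pointwise inclusion. The step sizes that witness a failure of tangency to $S(t)$ depend on $t$, whereas tangency to $\Sel_p(S)$ is tested with one step size for all $t$. In \cite{E,EM,BM} this is overcome by Treiman's lemma \cite[Lemma~2.1]{Tr}. That is an existence theorem of Bishop--Phelps type: if $v$ is not Clarke tangent to a closed subset of a Banach space, then some nearby point of the set is the vertex of a truncated cone around $v$ that otherwise misses the set. One then passes to a set of positive measure on which the constants are uniform, selects bad base points there, and estimates norms from below to reach a contradiction. In \cite{E,EM} the other inclusion is deduced from a transfer theorem for uniform tangent sets.

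\section{Main contributions of this note}

We give a new proof of the following result, which is Theorem~1 of \cite{E}.

\begin{maintheorem}\label{thm:one}
Suppose that $S:T\rightrightarrows Z$ is measurable with nonempty closed values. Then \eqref{eq:problem} holds for every $p\in[1,\infty)$ and every $x\in\Sel_p(S)$.
\end{maintheorem}

A second exponent costs nothing in our argument, so we prove the product version \cite[Corollary~4.5 and Theorem~3]{E} directly. We regard elements of $L^p(T,Y)\times L^r(T,Z)$ as functions $T\to Y\times Z$ and denote them by single letters. Those that take values in $S(t)$ a.e.\ form the set $\Sel_{p,r}(S)$.

\begin{maintheorem}\label{thm:two}
Suppose that $S:T\rightrightarrows Y\times Z$ is measurable with nonempty closed values, that $1\le p,r\le\infty$, and that $x\in C:=\Sel_{p,r}(S)$. Put
$$
P:=\Sel_{p,r}\bigl\{t\mapsto\CT_{S(t)}(x(t))\bigr\}.
$$
\begin{enumerate}[\upshape(a)]
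\item If $p$ and $r$ are finite, then $P\subset\CT_C(x)$.
\item For all $p$ and $r$, one has $\CT_C(x)\subset P$.
\end{enumerate}
\end{maintheorem}

Theorem~\ref{thm:one} is the case $Y=\{0\}$, $r=p$.

The main observation is that Treiman's lemma gives much more than (b) requires. It produces one point that is bad for all small steps, but the bad point may be allowed to depend on the step. For this it is enough to cut a long step into short ones and add up the increments of the distance function (Lemma~\ref{lem:steps}). The outcome is an inequality with a lower limit on its larger side, so Fatou's lemma applies and no constants have to be made uniform in $t$. One positive weight handles all exponents and infinite measure at once. Every selection that we need is the first suitable term of a Castaing representation, so no auxiliary multifunction has to be proved measurable.

Several ingredients come from elsewhere. The quantities $\omega_n$ below and their lower limit appear in \cite{EM}, where a qualitative form of Lemma~\ref{lem:steps} is derived from Treiman's lemma \cite[Lemma~3.2(i)]{EM}. The comparison with an almost nearest point in our proof of the lemma is Clarke's device \cite[proof of Theorem~2.4.5]{Cl}, and summing one-step errors is familiar from Euler polygon proofs of invariance theorems. Our proof of (a) adapts the classical dominated convergence argument of \cite[Theorem~8.5.1]{AF}, with a patching on an exceptional set as in \cite{E}.

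The whole proof is contained in Sections~\ref{sec:prelim} and~\ref{sec:main}. Section~\ref{sec:app} gives further uses of the same arguments.

\section{Preliminaries and notation}\label{sec:prelim}

The distance to a set $M$ is denoted by $d_M$.

\begin{definition}
For a subset $M$ of a normed space, a point $x\in M$ and a vector $v$, let
$$
\tau_M(x;v):=\inf_{\delta>0}\ \sup\Bigl\{\frac{d_M(y+\eta v)}{\eta}: y\in M,\ \norm{y-x}<\delta,\ 0<\eta<\delta\Bigr\}.
$$
The Clarke tangent cone is $\CT_M(x):=\{v:\tau_M(x;v)=0\}$.
\end{definition}

This is the usual definition, because $d_M(y+\eta v)<\varepsilon\eta$ means that $y+\eta v'\in M$ for some $v'$ with $\norm{v'-v}<\varepsilon$. All the quotients above lie in $[0,\norm v]$.

From now on $S$, $C$, $P$ and $x$ are as in Theorem~\ref{thm:two}, and $d_t:=d_{S(t)}$. Both $Y\times Z$ and $X:=L^p(T,Y)\times L^r(T,Z)$ carry the sum of the norms of their factors.

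Measurability of $S$ is used only in the following equivalent form \cite[Theorem~III.30]{CV}: there are measurable functions $s_1,s_2,\dots$, called a Castaing representation, with $S(t)=\overline{\{s_j(t):j\in\NN\}}$. After discarding a null set, this equality and $x(t)\in S(t)$ hold for every $t$. For measurable $u$, the function $d_t(u(t))=\inf_j\norm{u(t)-s_j(t)}$ is measurable. If sets $E_j\in\Sigma$ cover $T$, then taking $s_j(t)$ for the least $j$ with $t\in E_j$ defines a measurable selection of $S$. We call it \emph{the first $s_j(t)$} satisfying the condition that defines $E_j$.

By $\sigma$-finiteness we can fix a measurable weight $\rho:T\to(0,1]$ with $\int_T\rho\dd\mu\le1$. Then $\norm\rho_{L^q}\le1$ for every $q\in[1,\infty]$. Hence, for measurable $w$ and $c>0$,
\begin{equation}\label{eq:upper}
\norm{w(t)}\le c\rho(t)\ \text{a.e.}\quad\Longrightarrow\quad w\in X\ \text{ and }\ \norm w_X\le2c.
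\end{equation}
H\"older's inequality in each factor gives $\int_T\rho(t)\norm{u(t)-y(t)}\dd\mu\le\norm{u-y}_X$ for $u,y\in X$. Letting $y$ range over $C$, we obtain
\begin{equation}\label{eq:lower}
\int_T\rho(t)\,d_t(u(t))\dd\mu\le d_C(u),\qquad u\in X.
\end{equation}

\section{The main result in $L^p\times L^r$}\label{sec:main}

We start with the pointwise-to-global inclusion.

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Let $v\in P$. Choose $x_n\to x$ in $C$ and positive $\eta_n\to0$ such that $u_n:=x_n+\eta_nv$ satisfies $d_C(u_n)/\eta_n\to\tau_C(x;v)$. Passing to a subsequence, we may assume that $x_n\to x$ a.e. Let $y_n(t)$ be the first $s_j(t)$ with
$$
\norm{s_j(t)-u_n(t)}<d_t(u_n(t))+\eta_n/n.
$$
By pointwise tangency, $e_n:=(y_n-u_n)/\eta_n\to0$ a.e. Fix $\varepsilon>0$. Since $\rho>0$, the sets
$$
A_n:=\{t:\norm{e_m(t)}>\varepsilon\rho(t)\ \text{for some }m\ge n\}
$$
decrease to a null set. The function $u_n+\eta_n(\ind_{T\setminus A_n}e_n-\ind_{A_n}v)$ equals $y_n$ outside $A_n$ and $x_n$ on $A_n$. By \eqref{eq:upper} it belongs to $X$, hence to $C$, and
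$$
d_C(u_n)/\eta_n\le2\varepsilon+\norm{\ind_{A_n}v}_X.
$$
The last term tends to $0$ by dominated convergence, as $p,r<\infty$. Thus $\tau_C(x;v)\le2\varepsilon$ for every $\varepsilon>0$.
\end{proof}

For the converse we show that it suffices to test tangency with the steps $1/n$.

\begin{lemma}\label{lem:steps}
Let $M$ be a subset of a normed space, let $a\in M$, let $v$ be a vector and let $\sigma>0$. Put
$$
\omega_n:=\sup\{n\,d_M(z+v/n): z\in M,\ \norm{z-a}<\sigma\}.
$$
Then $\tau_M(a;v)\le\liminf_{n}\omega_n$.
\end{lemma}

\begin{proof}
Let $\norm{u-a}<\sigma/2$. Every $z\in M$ with $\norm{z-a}<\sigma$ satisfies $d_M(u+v/n)\le\norm{u-z}+\omega_n/n$. The other points of $M$ are farther from $u$ than $a$ is, so taking the infimum over $z$ gives
$$
d_M(u+v/n)-d_M(u)\le\omega_n/n.
$$
Now let $y\in M$ and $\eta>0$ satisfy $\norm{y-a}+\eta\norm v<\sigma/2$. Summing over $u=y+iv/n$, $0\le i<\lfloor n\eta\rfloor$, we get
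$$
d_M\Bigl(y+\frac{\lfloor n\eta\rfloor}{n}\,v\Bigr)\le\eta\,\omega_n.
$$
Letting $n\to\infty$ yields $d_M(y+\eta v)\le\eta\liminf_n\omega_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
Let $v\in X$ and $\varepsilon>\tau_C(x;v)$. Choose $\delta>0$ such that
\begin{equation}\label{eq:global}
d_C(y+\eta v)\le\varepsilon\eta\quad\text{whenever } y\in C,\ \norm{y-x}_X\le2\delta,\ 0<\eta\le\delta,
\end{equation}
and put
$$
\omega_n(t):=\sup\{n\,d_t(z+v(t)/n): z\in S(t),\ \norm{z-x(t)}<\delta\rho(t)\}\in[0,\norm{v(t)}].
$$
The ball is open and $d_t$ is continuous, so the supremum may be taken over the points $s_j(t)$ in the ball. Hence $\omega_n$ is measurable, and we can let $y_n(t)$ be the first $s_j(t)$ with
\begin{equation}\label{eq:choice}
\norm{s_j(t)-x(t)}<\delta\rho(t)\quad\text{and}\quad n\,d_t(s_j(t)+v(t)/n)>\omega_n(t)-1/n.
\end{equation}
By \eqref{eq:upper}, $y_n\in C$ and $\norm{y_n-x}_X\le2\delta$. For $n\ge1/\delta$, inequalities \eqref{eq:lower} and \eqref{eq:global} give
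$$
\int_T\rho\,\omega_n\dd\mu\le n\,d_C(y_n+v/n)+1/n\le\varepsilon+1/n.
$$
By Lemma~\ref{lem:steps} and Fatou's lemma, $g_\varepsilon:=\liminf_n\omega_n$ satisfies
$$
\tau_{S(t)}(x(t);v(t))\le g_\varepsilon(t)\ \text{ for all }t,\qquad\int_T\rho\,g_\varepsilon\dd\mu\le\varepsilon.
$$
If $v\in\CT_C(x)$, every $\varepsilon>0$ is allowed. Then $\int_T\rho\,\inf_k g_{1/k}\dd\mu=0$, and therefore $\tau_{S(t)}(x(t);v(t))=0$ a.e.
\end{proof}

This completes the proof of Theorems~\ref{thm:one} and~\ref{thm:two}.

\section{Applications}\label{sec:app}

The transfer theorem \cite[Theorem~2]{E} was not needed above, but it is useful when an exponent is infinite, and it follows from the proof of (a). We recall the terminology of \cite{E}. A set $V$ is a \emph{uniform tangent set} to $M$ at $a\in M$ if $d_M(y+\eta v)/\eta\to0$, uniformly in $v\in V$, as $y\to a$ in $M$ and $\eta\searrow0$. The set $M$ is \emph{$R$-correctable along $V$} at $a$ if there is $\delta>0$ such that, whenever $y\in M$, $\norm{y-a}\le\delta$, $0<\eta\le\delta$ and $v\in V$, some $k\in R$ satisfies $y+\eta(v+k)\in M$. A set $R$ in a Lebesgue space, or in $X$, is \emph{equi-integrable} if $\sup_{k\in R}\norm{\ind_{A_n}k}\to0$ for every sequence $A_n\in\Sigma$ decreasing to a null set.

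\begin{proposition}\label{prop:uniform}
Let $1\le p,r\le\infty$, and for a.e.\ $t$ let $D(t)$ be a uniform tangent set to $S(t)$ at $x(t)$. If $C$ is $R$-correctable along $\Sel_{p,r}(D)$ at $x$ for an equi-integrable $R\subset X$, then $\Sel_{p,r}(D)$ is a uniform tangent set to $C$ at $x$.
\end{proposition}

\begin{proof}
Otherwise there are $c>0$, $v_n\in\Sel_{p,r}(D)$, $x_n\to x$ in $C$ and positive $\eta_n\to0$ such that $u_n:=x_n+\eta_nv_n$ satisfies $d_C(u_n)\ge c\eta_n$. We may assume that $x_n\to x$ a.e. Define $y_n$, $e_n$ and $A_n$ as in the proof of (a), with $\varepsilon=c/4$. Uniform tangency of $D(t)$ gives $e_n\to0$ a.e., so the sets $A_n$ again decrease to a null set. For large $n$ choose $k_n\in R$ with $u_n+\eta_nk_n\in C$. Then $u_n+\eta_n(\ind_{T\setminus A_n}e_n+\ind_{A_n}k_n)\in C$, whence $c\le c/2+\norm{\ind_{A_n}k_n}_X$. This contradicts equi-integrability.
\end{proof}

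For $(p,r)=(\infty,1)$ and $m>0$, let $\mathcal U_m:=\{v_1:(v_1,v_2)\in P\text{ for some }v_2,\ \norm{v_1}_{L^\infty}\le m\}$. Condition $(\mathbf V)$ of \cite{E} asks that, for each $m$, the set $C$ be $(\{0\}\times K_m)$-correctable along $\mathcal U_m\times\{0\}$ at $x$ for some equi-integrable $K_m\subset L^1(T,Z)$.

\begin{corollary}[{\cite[Proposition~2.1]{E}}]
If $(p,r)=(\infty,1)$ and $(\mathbf V)$ holds, then $\CT_C(x)=P$.
\end{corollary}

\begin{proof}
We argue as in \cite{E}. Given $v=(v_1,v_2)\in P$, take $m>\norm{v_1}_{L^\infty}$. Proposition~\ref{prop:uniform} with $D(t)=\{v(t)\}$ and $R=\{0\}\times(K_m-v_2)$ gives $v\in\CT_C(x)$. The other inclusion is Theorem~\ref{thm:two}(b).
\end{proof}

Finally, Lemma~\ref{lem:steps} loses no constant, so in a single Lebesgue space it gives an identity for all directions $v$. Theorem~\ref{thm:one} says that the two sides of this identity vanish together.

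\begin{proposition}
In the setting of Theorem~\ref{thm:one}, every $v\in L^p(T,Z)$ satisfies
$$
\tau_{\Sel_p(S)}(x;v)=\Bigl(\int_T\tau_{S(t)}(x(t);v(t))^p\dd\mu\Bigr)^{1/p}.
$$
\end{proposition}

\begin{proof}
Write $C=\Sel_p(S)$ and $\tau(t)=\tau_{S(t)}(x(t);v(t))$. The function $\tau$ is measurable, since its definition may be restricted to $y=s_j(t)$ and rational $\delta,\eta$. We use the classical formula
\begin{equation}\label{eq:distance}
d_C(u)^p=\int_Td_t(u(t))^p\dd\mu,\qquad u\in L^p(T,Z).
\end{equation}
Here ``$\ge$'' is clear. For ``$\le$'', take the first $s_j(t)$ with $\norm{s_j(t)-u(t)}<d_t(u(t))+\varepsilon\rho(t)$ and let $\varepsilon\searrow0$.

Choose $x_n\to x$ in $C$ and a.e., and positive $\eta_n\to0$, with $d_C(x_n+\eta_nv)/\eta_n\to\tau_C(x;v)$. For a.e.\ $t$ the quotients $d_t(x_n(t)+\eta_nv(t))/\eta_n$ are bounded by $\norm{v(t)}$ and have upper limit at most $\tau(t)$. By \eqref{eq:distance} and the reverse Fatou lemma, $\tau_C(x;v)\le\norm\tau_{L^p}$.

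Conversely, let $\varepsilon>\tau_C(x;v)$ and take $y_n$ as in the proof of Theorem~\ref{thm:two}(b). Lemma~\ref{lem:steps} and \eqref{eq:choice} give $\tau(t)\le\liminf_n n\,d_t(y_n(t)+v(t)/n)$. By Fatou's lemma, \eqref{eq:distance} and \eqref{eq:global},
\[
\norm\tau_{L^p}\le\liminf_n n\,d_C(y_n+v/n)\le\varepsilon.\qedhere
\]
\end{proof}

\end{document}
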